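# Nonlinear Filtering in Closed Loop: A Separation Theorem for Interacting Particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical convergence theory of interacting particle filters keeps the data fixed. It does not cover control, where actions computed from the particles shape the data. We prove a separation theorem for every partially observed control problem with a finite horizon $n$, a reward in $[0,1]$ and observation densities. No mixing, continuity or moment condition is needed. The problem is replaced by a fully observed one, whose state is a population of $N$ particles. Two quantities are penalized: the probability that two particles share a founder, and the relative entropy of the actions with respect to a reference policy. Run on the true system, the resulting controller loses at most $50\sqrt{(1+J)\,\mathsf E\min(1,\Lambda/N)}$ against any policy. Here $J$ is the relative entropy of that policy, and $\Lambda$ measures what the states reveal about later observations under that policy alone. With a finite action set $\mathbb A$ and $\mathsf E\Lambda\le\chi(n+1)$, the loss is $O(n\sqrt{\chi\log|\mathbb A|/N})$. A worst-case lower bound of the same order holds for every method that simulates as many transitions. Without the genealogical penalty, exponentially many particles may be required.

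KEYWORDS: nonlinear filtering, interacting particle systems, partially observed control, separation principle, genealogies, genetic algorithms

AMS SUBJECT CLASSIFICATION: 60G35, 65C35, 90C40, 93E11, 93E20

## 1. Introduction

A controlled filtering model consists of a signal $X$, actions $A$ and observations $Y$, with values in standard Borel spaces $S$, $\mathbb A$ and $\mathbb Y$, such that

$$
X_0\sim\nu,\qquad X_p\sim K_p(A_p,X_{p-1},dx),\qquad Y_p\sim g_p(A_p,X_p,y)\,\mu(dy),\qquad 1\le p\le n. \tag{1.1}
$$

The kernels $K_p$ and the densities $g_p$ are jointly measurable, and $\mu$ is $\sigma$-finite. A *policy* $\tau$ draws $A_p$ from a kernel $\tau_p(da\mid H_{p-1})$, where $H_p=(A_1,Y_1,\dots,A_p,Y_p)$. Its value is $V(\tau)=\mathsf E f(X_n)$, for a measurable reward $f:S\to[0,1]$, and we put $V^*=\sup_\tau V(\tau)$. These are our only standing assumptions. Bounded running rewards are covered by adding their normalized sum to the state.

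The separation principle turns (1.1) into a fully observed problem for the conditional law $\pi_p$ of the signal. This law is in general infinite dimensional. It is natural to replace it by the particle filter of Gordon, Salmond and Smith [10], whose convergence was proved by Del Moral [7]. That paper names optimal control as a possible application. Its proof rests on the ratio $U_p$ of the particle likelihood to the true likelihood, which has two properties [7, Lemma 5.3]: it is a martingale, and it has mean one for each fixed observation record. The second property fails when the actions depend on the particles. Moreover, an optimizer will seek out the situations in which the particles are wrong in its favour.

We show that this bias can be bounded from within the particle model. Let $G$ be the probability that two particles, drawn independently according to their final weights, descend from the same initial particle. We call $G$ the *inbreeding coefficient*. Fix a reference policy $\rho$. For every controller, the value predicted by the particle model differs from the true value by at most a constant times

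$$
\sqrt{(1+\text{entropy of the actions relative to }\rho)\times(\text{mean of }G)}.
$$

Both factors are computed in the particle model (Theorem 6.1). They can therefore be added to the objective and optimized by dynamic programming. Our main result, Theorem 6.2, states that the controller $\widehat\sigma_N$ obtained in this way satisfies

$$
V(\widehat\sigma_N)\ \ge\ V(\tau)-50\sqrt{(1+J(\tau))\;\mathsf E^\tau\min(1,\Lambda/N)}\qquad\text{for every policy }\tau. \tag{1.2}
$$

Here $J(\tau)$ is the entropy of $\tau$ relative to $\rho$. It is at most $n\log|\mathbb A|$ when $\mathbb A$ is finite and $\rho$ is uniform. The variable $\Lambda$ is a sum of $n+1$ ratios of smoothing to prediction densities, evaluated along the signal. Its mean is $O(n)$ in many models that do not mix (Example 4.1). Only the policy used for comparison enters (1.2). The particle filter may collapse under other policies, and the controller need not be told which ones.

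Planning with particle beliefs goes back at least to Thrun [17]. The closest general guarantee known to us is that of Lim, Becker, Kochenderfer, Tomlin and Sunberg [13], for finite action sets and particles that are not resampled. It depends on a bound for the posterior density of the whole trajectory with respect to its prior, uniform over actions and observations. For fair coins observed without noise this bound is $2^n$, whereas $\Lambda=2n+1$. The bounds of Du et al. [9] for linear systems can also be exponential in the horizon. Tan and Xu [16] allow resampling, under a Doeblin condition uniform in the action and with likelihoods bounded above and below. Bayraktar, Ekren, He and Zhang [2] obtain rates for controlled filtering in continuous time. Ye, Somani, Hsu and Lee [19] penalize the size of a policy tree and compete with small trees. Inequality (1.2) puts no restriction on the size of the policy.

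Several of our tools are borrowed.

- The law of the particle model is the extended law of Andrieu, Doucet and Holenstein [1], averaged over the data.
- Founders are used to estimate variances by Chan and Lai [5] and by Lee and Whiteley [12]. The case of two founders in Lemma 4.1 is in [12], and related product expansions are in [4, 8].
- The truncation of $\Lambda$ follows the treatment of importance sampling by Chatterjee and Diaconis [6].
- Paying for adaptivity with relative entropy is the method of [3, 14], and the resulting Bellman recursion is standard [18].
- Optimizing a lower confidence bound, so as to compete with a single policy, is familiar in offline learning [11, 15].

The new steps are a self-normalized exponential inequality for the families of an interacting system, its use in the particle model to control feedback, and a bound on $G$ that requires no stability.

Sections 2 and 3 set up the filter, the particle model and the controller. Section 4 introduces $\Lambda$ and the basic recursions. Section 5 contains the estimates, and Section 6 the main theorems, including a convergence theorem for the filter under arbitrary feedback. Section 7 gives lower bounds. Our results concern the number of particles. We make no claim about the cost of solving the fully observed problem.

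## 2. Nonlinear filtering equation

### 2.1. General notations

Replacing $\mu$ by an equivalent measure and rescaling $g_p$, we assume that $\mu$ is a probability. For a probability $\mathsf R$ we write $\mathsf R[T]$ for the expectation of $T$, and $\mathsf R[T;B]=\mathsf R[T1_B]$. Relative entropy is denoted by $\mathrm{Ent}$. We use the Donsker–Varadhan inequality: for measurable $T\ge0$,

$$
\mathsf R[T]\le \mathrm{Ent}(\mathsf R\mid\mathsf R')+\log\mathsf R'[e^T]. \tag{2.1}
$$

A function on $S$ is regarded as a function of the endpoint of a path. A kernel acts on functions of paths by appending a new endpoint.

### 2.2. Frozen histories and Bayes' formula

Fix a history $h=(a_p,y_p)_{1\le p\le n}$. Write $K_p=K_p(a_p,\cdot,\cdot)$, $g_p(x)=g_p(a_p,x,y_p)$ and $g_0=1$. Let $\mathsf E^\circ$ refer to the Markov chain with initial law $\nu$ and transitions $K_p$, and put

$$
Z_p=\mathsf E^\circ\prod_{q\le p}g_q(X_q),\qquad Z_{-1}=1.
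$$

We call $h$ *regular* if $0<Z_p<\infty$ for all $p$. In that case we set $\bar g_p=g_pZ_{p-1}/Z_p$, and define laws $\eta_p$ on $S^{p+1}$ and $\Pi$ on $S^{n+1}$ by

$$
\eta_0=\nu,\qquad \eta_p(\varphi)=\eta_{p-1}(\bar g_{p-1}K_p\varphi),\qquad \Pi(F)=\eta_n(\bar g_nF). \tag{2.2}
$$

These are the prediction and smoothing laws of the signal path. The filter $\pi_n$ is the last marginal of $\Pi$.

## 3. Interacting particle systems

### 3.1. Description of the algorithm

At time $p$, particle $j\in\{1,\dots,N\}$ has an ancestral line $\mathbf x_p^j\in S^{p+1}$ with endpoint $x_p^j$, a founder $e_p^j\in\{1,\dots,N\}$, and a weight $w_p^j$. We write $\xi_p=(\mathbf x_p^j,e_p^j)_{j\le N}$. The ancestral lines are needed only in the proofs.

*Initialization.* The $x_0^j$ are independent with law $\nu$. We set $e_0^j=j$ and $w_0^j=1/N$.

*Decision.* The action $A_p$ is drawn from a kernel $\sigma_p(da\mid H_{p-1},\xi_0,\dots,\xi_{p-1})$.

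*Selection and mutation.* Independently for each $j$, a parent $k$ is chosen with probability $w_{p-1}^k$. Particle $j$ inherits the founder and the line of $k$, and appends a point $x_p^j\sim K_p(A_p,x_{p-1}^k,\cdot)$.

*Correction.* When $Y_p$ arrives, $w_p^j$ is set proportional to $g_p(A_p,x_p^j,Y_p)$. If all these numbers vanish, the weights are uniform.

A sequence $\sigma=(\sigma_p)$ is called a *controller*. A policy is a controller that ignores the particles. Define

$$
W_p^i(\varphi)=\sum_{j:\,e_p^j=i}w_p^j\,\varphi(\mathbf x_p^j),\qquad \Pi^N=\sum_{i=1}^NW_n^i,\qquad G=\sum_{i=1}^NW_n^i(1)^2 .
$$

Note that $1/N\le G\le1$. The particle filter $\pi_n^N$ is the last marginal of $\Pi^N$. Finally, put

$$
Z_p^N=\prod_{q=1}^p\frac1N\sum_{j=1}^Ng_q(x_q^j),\qquad U_p=\frac{Z_p^N}{Z_p},\qquad U=U_n,
$$

with $Z_{-1}^N=Z_0^N=1$, and $U_p=0$ if $Z_p=0$. We write $\mathsf E_h$ for the expectation over the particles when the actions and observations are frozen at $h$.

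### 3.2. The associated Markov decision process

A controller $\sigma$ defines three laws for $(H_n,\xi_0,\dots,\xi_n)$. They differ only in the source of $Y_p$.

- Under $\mathsf P^\sigma$, the *true system*, $Y_p$ comes from the signal (1.1).
- Under $\mathsf Q^\sigma$, the *particle model*, $Y_p$ has density $N^{-1}\sum_jg_p(A_p,x_p^j,\cdot)$.
- Under $\mathsf M^\sigma$, $Y_p$ has law $\mu$ and is independent of what precedes it.

In the particle model there is no hidden signal. The positions, founders and weights form a fully observed Markov decision process, and a transition can be simulated with $N$ mutations and one observation.

Fix a reference policy $\rho$, and put $D_\sigma=\sum_p\mathrm{Ent}(\sigma_p\mid\rho_p)$, evaluated along the trajectory. We define

$$
\begin{aligned}
V(\sigma)&=\mathsf P^\sigma[f(X_n)], & J(\sigma)&=\mathsf P^\sigma[D_\sigma],\\
V^N(\sigma)&=\mathsf Q^\sigma[\pi_n^Nf], & J^N(\sigma)&=\mathsf Q^\sigma[D_\sigma], & \Gamma^N(\sigma)&=\mathsf Q^\sigma[G].
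\end{aligned}
$$

Let $\mathcal F_p$ be generated by $H_p,\xi_0,\dots,\xi_p$.

**Lemma 3.1.** *Let $\sigma$ be a controller and $\tau$ a policy.*

1. *On $\mathcal F_p$ we have $\mathsf P^\sigma=Z_p\mathsf M^\sigma$ and $\mathsf Q^\sigma=Z_p^N\mathsf M^\sigma$. Under $\mathsf P^\sigma$ the history is almost surely regular, the signal has conditional law $\Pi$ given $\mathcal F_n$, and $(U_p)$ is a supermartingale.*
2. *Under $\mathsf P^\tau$, conditional expectation given $H_n=h$ is $\mathsf E_h$. Moreover $\mathsf Q^\tau=U_p\mathsf P^\tau$ on $\mathcal F_p$, $V^N(\tau)=V(\tau)$ and $J^N(\tau)=J(\tau)$.*
3. *$J(\sigma)=\mathrm{Ent}(\mathsf P^\sigma\mid\mathsf P^\rho)$ and $J^N(\sigma)=\mathrm{Ent}(\mathsf Q^\sigma\mid\mathsf Q^\rho)$.*

*Proof.* In the true system the joint law, signal included, is

$$
\mathsf M^\sigma(dh,d\xi)\ \nu(dx_0)\prod_pK_p(x_{p-1},dx_p)\,g_p(x_p).
$$

Integrating out the signal gives the density $Z_n$ and the conditional law $\Pi$. The density of $\mathsf Q^\sigma$ is $Z_n^N$ by definition. Both $Z_p$ and $Z_p^N$ are $\mathsf M^\sigma$-martingales, since each $g_p$ integrates to one in $y$. For $B\in\mathcal F_{p-1}$,

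$$
\mathsf P^\sigma[U_p;B]=\mathsf M^\sigma[Z_p^N;B\cap\{Z_p>0\}]\le\mathsf M^\sigma[Z_{p-1}^N;B\cap\{Z_{p-1}>0\}]=\mathsf P^\sigma[U_{p-1};B].
$$

This proves the first item.

For a policy, the history is generated without reference to the particles. The rest of the second item follows from the unbiasedness relation $\mathsf E_h[Z_n^N\Pi^NF]=\mathsf E^\circ[F\prod_pg_p(X_p)]$. This is the case $k=1$ of Lemma 4.1 below, which concerns frozen histories only. In particular $Z_n^N=0$ almost surely when $Z_n=0$.

The third item is the chain rule for relative entropy, because in each pair of laws only the action kernels differ. □

### 3.3. The controller

For $\beta>0$, consider the penalized value

$$
L_\beta(\sigma)=V^N(\sigma)-18\beta\,\Gamma^N(\sigma)-\frac{1+J^N(\sigma)}{\beta}. \tag{3.1}
$$

Let $\Xi_p$ consist of the current positions, founders and weights, together with $H_p$ if $\rho$ depends on the history. Start from $v_n(\Xi_n)=\pi_n^Nf-18\beta G$. Define recursively, with expectations taken in the particle model,

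$$
q_p(z,a)=\mathsf Q[v_p(\Xi_p)\mid\Xi_{p-1}=z,\ A_p=a],\qquad v_{p-1}(z)=\frac1\beta\log\int e^{\beta q_p(z,a)}\rho_p(da),
$$

$$
\sigma_p^\beta(da\mid z)=e^{\beta(q_p(z,a)-v_{p-1}(z))}\rho_p(da). \tag{3.2}
$$

These functions are bounded and measurable. For every probability $m$ on $\mathbb A$, the Gibbs variational formula gives

$$
\int q_p(z,a)\,m(da)-\beta^{-1}\mathrm{Ent}(m\mid\rho_p)\le v_{p-1}(z),
$$

with equality for (3.2). By backward induction, $\sigma^\beta$ maximizes $L_\beta$ among all controllers.

We define $\widehat\sigma_N=\sigma^{\widehat\beta}$, where $\widehat\beta$ maximizes $L_\beta(\sigma^\beta)$ over $\beta\in\{1,\dots,N\}$. This construction uses only the particle model.

## 4. General recursive formulas

### 4.1. Likelihood ratios along the signal

For a regular history, let

$$
\ell_p(x)=\mathsf E^\circ\Big(\prod_{q=p}^n\bar g_q(X_q)\,\Big|\,X_p=x\Big),\qquad \Lambda=\sum_{p=0}^n\ell_p(X_p).
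$$

Thus $\ell_p$ is the density of the law of $X_p$ given $H_n$ with respect to its law given $(H_{p-1},A_p)$. In particular $0<\Lambda<\infty$ almost surely in the true system. We set

$$
\kappa_N(\sigma)=\mathsf P^\sigma[\min(1,\Lambda/N)].
$$

The bounds of [7] involve the suprema over $x$ of $K_p(\ell_p^2)(x)$. Here the same ratios are evaluated only at the true signal.

**Example 4.1.** In each of the following cases $\mathsf P^\sigma[\ell_p(X_p)]\le\chi$ for all $p$ and $\sigma$. Hence $\kappa_N\le\chi(n+1)/N$.

1. If $S$ has $d$ points, then $\ell_p(x)\le1/\eta_p(X_p=x)$, and we may take $\chi=d$.

2. Suppose $g_p\le c_1$ and $K_p(a,x,\cdot)\le c_2\,m_p(a,\cdot)$ for some probability kernels $m_p$. No lower bounds are required. Let $R_p$ be the likelihood of $y_{p+1},\dots,y_n$ for the chain started from $m_{p+1}$ at time $p+1$, with $R_n=1$. Then $\ell_p\le c_1c_2Z_{p-1}R_p/Z_n$ and $\mathsf M^\sigma[Z_{p-1}R_p]=1$. So $\chi=c_1c_2$ works.

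3. In a linear Gaussian model with additive control and nondegenerate covariances, the prediction and smoothing errors do not depend on the controller. A Gaussian integration gives $\mathsf P^\sigma[\ell_p(X_p)]=\det P_{p|p-1}/\det P_{p|n}$, where these matrices are the two error covariances. For a time-invariant detectable model, stable or not, this ratio is bounded uniformly in $p$ and $n$.

### 4.2. Recursive formulas

Fix a history and put

$$
\gamma_p^i(\varphi)=\frac{Z_{p-1}^N}{N}\sum_{j:\,e_p^j=i}\varphi(\mathbf x_p^j),\qquad\text{so that}\qquad Z_p^NW_p^i(\varphi)=\gamma_p^i(g_p\varphi).
$$

Given the earlier populations, the particles at time $p\ge1$ are independent and identically distributed, and

$$
Z_{p-1}^N\,\mathsf E_h\big(1_{\{e_p^j=i\}}\varphi(\mathbf x_p^j)\mid\xi_0,\dots,\xi_{p-1}\big)=\gamma_{p-1}^i(g_{p-1}K_p\varphi). \tag{4.1}
$$

**Lemma 4.1.** *Let $i_1,\dots,i_k$ be distinct founders, let $\varphi_1,\dots,\varphi_k\ge0$, and put $c_k=\prod_{l<k}(1-l/N)\le1$. Then*

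$$
\mathsf E_h\prod_{l=1}^k\gamma_p^{i_l}(\varphi_l)=c_k^{\,p}\prod_{l=1}^k\frac1N\,\mathsf E^\circ\Big[\varphi_l(X_0,\dots,X_p)\prod_{q<p}g_q(X_q)\Big].
$$

*Proof.* For $p=0$ the factors $\varphi_l(x_0^{i_l})/N$ are independent. For $p\ge1$, expand the product as a sum over indices $(j_1,\dots,j_k)$. A particle has only one founder, so only the $c_kN^k$ tuples of distinct indices contribute. By conditional independence and (4.1), the conditional expectation of the product is $c_k\prod_l\gamma_{p-1}^{i_l}(g_{p-1}K_p\varphi_l)$. Induction completes the proof. □

Now let $h$ be regular. Let $\Phi_p$ be the conditional law of $\mathbf x_p^1$ given the earlier populations, with $\Phi_0=\nu$. Write $\eta_p^N=N^{-1}\sum_j\delta_{\mathbf x_p^j}$. Summing (4.1) and the case $k=1$ of Lemma 4.1 over the founders gives

$$
U_{p-1}\Phi_p(\varphi)=U_{p-2}\,\eta_{p-1}^N(\bar g_{p-1}K_p\varphi)\quad(p\ge1),\qquad \mathsf E_h[U_{p-1}\Phi_p(\varphi)]=\eta_p(\varphi). \tag{4.2}
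$$

For a function $F:S^{n+1}\to[0,1]$, which may depend on $h$, define

$$
F_n=\bar g_nF,\qquad F_{p-1}=\bar g_{p-1}K_pF_p .
$$

Then $F_p\le\ell_p$. Also $\eta_p(F_p\varphi)=\Pi(F\varphi)$ for every $\varphi\ge0$ that depends on the path up to time $p$. Taking $\varphi=\ell_p$ yields

$$
\sum_{p=0}^n\eta_p(F_p^2)\le\Pi(F\Lambda). \tag{4.3}
$$

## 5. Mean square and exponential estimates

Throughout this section we use the stopping time

$$
\zeta=n\wedge\min\{p:U_p>2\}.
$$

The event $\{\zeta\ge p\}$ is known at time $p-1$, and on it $U_{p-1}\le2$.

### 5.1. Martingale approach

For a regular history, set

$$
S_p^i(F)=\gamma_p^i(F_p)/Z_{p-1},\qquad S_p(F)=\sum_iS_p^i(F)=U_{p-1}\eta_p^N(F_p).
$$

By (4.1) these are martingales under $\mathsf E_h$. Their final values are $UW_n^i(F)$ and $U\,\Pi^NF$, and $S_p(F)$ has mean $\Pi F$.

**Lemma 5.1.** *Both $\mathsf E_h(S_\zeta(F)-\Pi F)^2$ and $\sum_i\mathsf E_hS_\zeta^i(F)^2$ are at most $2\,\Pi(F\Lambda)/N$.*

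*Proof.* We may assume $\Pi(F\Lambda)<\infty$. For $p\ge1$, the conditional variance of $S_p(F)$ is at most $U_{p-1}^2\Phi_p(F_p^2)/N$. The sum over $i$ of the conditional variances of $S_p^i(F)$ has the same bound. On $\{\zeta\ge p\}$ this is at most $2U_{p-1}\Phi_p(F_p^2)/N$, whose mean is $2\eta_p(F_p^2)/N$ by (4.2). At time $0$, both $\mathrm{Var}\,S_0(F)$ and $\sum_i\mathsf E_hS_0^i(F)^2$ are at most $\nu(F_0^2)/N$. Add the orthogonal increments and use (4.3). □

**Proposition 5.1.** *For every policy $\tau$, $\ \Gamma^N(\tau)\le20\,\kappa_N(\tau)$.*

*Proof.* Write $\mathsf P,\mathsf Q$ for $\mathsf P^\tau,\mathsf Q^\tau$. Take $F=1_{\{\Lambda\le N\}}$, and put

$$
\kappa'=\mathsf P[\Lambda/N;\Lambda\le N],\qquad\kappa''=\mathsf P(\Lambda>N).
$$

Then $\kappa'+\kappa''=\kappa_N(\tau)$, $\mathsf P[\Pi(F\Lambda)]=N\kappa'$ and $\mathsf P[\Pi(1-F)]=\kappa''$.

By Lemma 3.1, $S_p(1)=\mathsf P[U\mid H_n,\xi_0,\dots,\xi_p]$ and $U_p=\mathsf P[U\mid\mathcal F_p]$. Hence $U_\zeta=\mathsf P[S_\zeta(1)\mid\mathcal F_\zeta]$. It follows that $U_\zeta-1=\Delta'+\Delta''$, where

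$$
\Delta'=\mathsf P[S_\zeta(F)-\Pi F\mid\mathcal F_\zeta],\qquad\Delta''=\mathsf P[S_\zeta(1-F)-\Pi(1-F)\mid\mathcal F_\zeta].
$$

Lemma 5.1 and Jensen's inequality give $\mathsf P[\Delta'^2]\le2\kappa'$. Optional stopping gives $\mathsf P[|\Delta''|]\le2\kappa''$.

Let $B=\{U_\zeta\notin[1/2,2]\}$. On $B$ we have both $U_\zeta\le2|U_\zeta-1|$ and $U_\zeta\le2(U_\zeta-1)^2$. One of $|\Delta'|,|\Delta''|$ is at least $|U_\zeta-1|/2$, so $U_\zeta\le8\Delta'^2+4|\Delta''|$ on $B$. Therefore

$$
\mathsf Q(B)=\mathsf P[U_\zeta;B]\le16\kappa'+8\kappa''.
$$

Outside $B$ we have $\zeta=n$ and $U\ge1/2$. Since $S_n^i(1)\le U$, we have $S_n^i(1)^2\le S_n^i(F)^2+2US_n^i(1-F)$. Thus, outside $B$,

$$
UG=\frac1U\sum_iS_n^i(1)^2\le2\sum_iS_\zeta^i(F)^2+2S_\zeta(1-F).
$$

By Lemma 5.1, $\mathsf Q[G;B^c]\le4\kappa'+2\kappa''$. As $G\le1$, adding the two bounds finishes the proof. □

### 5.2. Exponential estimates

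The next inequality is the central estimate. It controls upward deviations by the observed inbreeding. The factor $U$ makes it a statement about the particle model.

**Proposition 5.2.** *For every regular history, every $F$ with values in $[0,1]$ and every $\theta>0$,*

$$
\mathsf E_h\Big[U\exp\Big(\theta\big((U\wedge2)\,\Pi^NF-\Pi F\big)-2\theta^2G\Big)\Big]\le\sqrt e .
$$

*Proof.* Put $t_i=\theta(U\wedge2)W_n^i(F)$. Then

$$
0\le t_i\le\theta S_n^i(F),\qquad\sum_it_i=\theta(U\wedge2)\Pi^NF,\qquad\sum_it_i^2\le4\theta^2G .
$$

Fix a founder $k$. We use $\log(1+t_i)\ge t_i-t_i^2/2$ for $i\ne k$, and $t_k\le1/2+t_k^2/2$. This gives

$$
\sum_{i\ne k}\log\big(1+\theta S_n^i(F)\big)\ \ge\ \sum_it_i-\frac12-\frac12\sum_it_i^2 .
$$

Exponentiate, multiply by $S_n^k(1)$ and sum over $k$. Since $\sum_kS_n^k(1)=U$,

$$
U\exp\big(\theta(U\wedge2)\Pi^NF-2\theta^2G\big)\le\sqrt e\,\sum_kS_n^k(1)\prod_{i\ne k}\big(1+\theta S_n^i(F)\big).
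$$

When the right side is expanded, every monomial involves distinct founders. By Lemma 4.1 its expectation is at most the product of the expectations of its factors. These are $\mathsf E_hS_n^k(1)=1/N$ and $\mathsf E_hS_n^i(F)=\Pi F/N$. So the right side has mean at most

$$
\sqrt e\,(1+\theta\,\Pi F/N)^{N-1}\le\sqrt e\,e^{\theta\Pi F}.\qquad\square
$$

Downward deviations are controlled by $\Lambda$.

**Proposition 5.3.** *For every regular history, every $F$ with values in $[0,1]$ and $\Pi(F\Lambda)<\infty$, and every $\theta>0$,*

$$
\mathsf E_h\Big[\exp\Big(\theta\big(\Pi F-U\,\Pi^NF\big)-\theta^2\,\Pi(F\Lambda)/N\Big);\ \zeta=n\Big]\le1 .
$$

*Proof.* Let $\psi(t)=\frac N2(1-e^{-2t/N})$ for $t\ge0$. Then $t-t^2/N\le\psi(t)\le t$. By concavity in $u$, we have $N(1-e^{-ut/N})\ge u\psi(t)$ for $0\le u\le2$.

Define $\lambda_n=\theta F_n$ and $\lambda_{p-1}=\bar g_{p-1}K_p\psi(\lambda_p)$. By induction $0\le\lambda_p\le\theta F_p$. On $\{\zeta\ge p\}$, the conditional expectation of $\exp(-U_{p-1}\eta_p^N\lambda_p)$ given the earlier populations is

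$$
\big(\Phi_p(e^{-U_{p-1}\lambda_p/N})\big)^N\le\exp\big(-N\Phi_p(1-e^{-U_{p-1}\lambda_p/N})\big)\le\exp\big(-U_{p-1}\Phi_p(\psi(\lambda_p))\big).
$$

For $p\ge1$ the last expression equals $\exp(-U_{p-2}\eta_{p-1}^N\lambda_{p-1})$, by (4.2). Iterating down to $p=0$ gives

$$
\mathsf E_h\big[e^{-\theta U\Pi^NF};\zeta=n\big]\le e^{-\nu(\psi(\lambda_0))}.
$$

Now $\eta_p(\psi(\lambda_p))\ge\eta_p(\lambda_p)-\theta^2\eta_p(F_p^2)/N$. For $p\ge1$ the left side equals $\eta_{p-1}(\lambda_{p-1})$, by (2.2). Summing over $p$ and using (4.3), we obtain $\nu(\psi(\lambda_0))\ge\theta\,\Pi F-\theta^2\,\Pi(F\Lambda)/N$. □

## 6. Convergence theorems

We first show that the particle model bounds its own error, whatever use is made of the particles.

**Theorem 6.1.** *For every model (1.1), every $N\ge1$, every controller $\sigma$ and every $\beta>0$,*

$$
|V(\sigma)-V^N(\sigma)|\le\frac{1+J^N(\sigma)}\beta+18\beta\,\Gamma^N(\sigma).
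$$

*In particular $V(\sigma)\ge L_\beta(\sigma)$.*

*Proof.* We may assume $J^N(\sigma)<\infty$. Write $\mathsf Q=\mathsf Q^\sigma$. By Lemma 3.1, $\mathsf Q\ll\mathsf Q^\rho\ll\mathsf P^\rho$. So $\mathsf Q$-almost surely the history is regular and $0<U<\infty$. Comparing densities with respect to $\mathsf M^\sigma$ gives

$$
V(\sigma)\ge\mathsf Q[\pi_nf/U],\qquad\mathsf Q[1/U]\le1. \tag{6.1}
$$

Let $u=U\wedge2$ and $\theta=3\beta$, and put

$$
T=\big(\theta(u\,\pi_n^Nf-\pi_nf)-2\theta^2G\big)_+ .
$$

Since $\rho$ is a policy, Lemma 3.1 and Proposition 5.2 give $\mathsf Q^\rho[e^T]\le1+\sqrt e<e$. By (2.1), $\mathsf Q[T]\le1+J^N(\sigma)$. Consequently

$$
\mathsf Q\big[(u\,\pi_n^Nf-\pi_nf)_+\big]\le b,\qquad\text{where }\ b=\frac{1+J^N(\sigma)}\theta+2\theta\,\Gamma^N(\sigma). \tag{6.2}
$$

The same argument applies with $f=1$. Together with $\mathsf Q[1/U]\le1$, it yields

$$
\mathsf Q[(1-U)_+]\le\mathsf Q[(1/U-1)_+]\le\mathsf Q[(1-1/U)_+]\le\mathsf Q[(u-1)_+]\le b. \tag{6.3}
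$$

Considering the cases $U\ge1$ and $U<1$ separately, one checks that

$$
\pi_n^Nf-\pi_nf/U\le(u\,\pi_n^Nf-\pi_nf)_++(1-1/U)_++(1-U)_+ .
$$

By (6.1)–(6.3), $V^N(\sigma)-V(\sigma)\le3b$, which is the stated bound. Replacing $f$ by $1-f$ gives the other direction. □

Our main result follows.

**Theorem 6.2 (separation theorem).** *For every model (1.1), every reference policy $\rho$, every $N\ge1$ and every policy $\tau$,*

$$
V(\sigma^\beta)\ge V(\tau)-\frac{1+J(\tau)}\beta-360\,\beta\,\kappa_N(\tau)\qquad\text{for all }\beta>0, \tag{6.4}
$$

$$
V(\widehat\sigma_N)\ge V(\tau)-50\sqrt{(1+J(\tau))\,\kappa_N(\tau)}. \tag{6.5}
$$

*Proof.* By Theorem 6.1 and the optimality of $\sigma^\beta$,

$$
V(\sigma^\beta)\ge L_\beta(\sigma^\beta)\ge L_\beta(\tau).
$$

By Lemma 3.1 and Proposition 5.1, $L_\beta(\tau)$ is at least the right side of (6.4). This proves (6.4). Likewise $V(\widehat\sigma_N)\ge L_\beta(\tau)$ for every $\beta\in\{1,\dots,N\}$.

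Write $\kappa=\kappa_N(\tau)$ and $\alpha=(1+J(\tau))\kappa$. If $50\sqrt\alpha\ge1$, then (6.5) is trivial. Otherwise put

$$
\beta_0=\frac{\sqrt{360\alpha}}{360\kappa}.
$$

Since $G\ge1/N$, Proposition 5.1 gives $\kappa\ge1/(20N)$. Hence $\beta_0<N$, and $\beta=\lceil\beta_0\rceil$ is admissible. For this $\beta$,

$$
\frac{1+J(\tau)}\beta+360\beta\kappa\le2\sqrt{360\alpha}+360\kappa\le38\sqrt\alpha+8\sqrt\alpha,
$$

because $\kappa\le\alpha\le\sqrt\alpha/50$. □

**Corollary 6.1.** *For every model (1.1),*

$$
\liminf_{N\to\infty}V(\widehat\sigma_N)\ge\sup\{V(\tau):J(\tau)<\infty\}.
$$

*If $\mathbb A$ is finite and $\rho$ is uniform, the right side is $V^*$. In that case, every policy $\tau$ with $\mathsf P^\tau[\Lambda]\le\chi(n+1)$ satisfies*

$$
V(\widehat\sigma_N)\ge V(\tau)-50\sqrt{\frac{\chi\,(n+1)(1+n\log|\mathbb A|)}N}. \tag{6.6}
$$

*Proof.* For a fixed policy the law of $\Lambda$ does not depend on $N$, so $\kappa_N(\tau)\to0$ by dominated convergence. For uniform $\rho$ we have $J(\tau)\le n\log|\mathbb A|$. Apply (6.5). □

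**Remark 6.1.** The recursion (3.2) need not be solved exactly. Any controller whose penalized value is within $\varepsilon$ of the maximum satisfies (6.4) with an additional loss of $\varepsilon$. Approximate methods for fully observed problems can therefore be used.

**Remark 6.2.** The action may include a choice of which sensors to read. Suppose that $\tau$ reads only sensors attached to a component of the signal that is itself a controlled Markov chain. Then $\ell_p$ depends only on that component. So (6.6) holds with the constant $\chi$ of that component, whatever the dimension of the rest and however informative the other sensors are. The freedom to choose sensors costs only its contribution to $\log|\mathbb A|$.

We also obtain a closed-loop form of the convergence theorem of [7]. It applies to any controller, and its bound is computed in the true system.

**Theorem 6.3.** *For every model (1.1), every $N\ge1$, every controller $\sigma$ and every measurable $f:S\to[0,1]$,*

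$$
\mathsf P^\sigma\big[|\pi_n^Nf-\pi_nf|\big]\le12\sqrt{(1+J(\sigma))\,\kappa_N(\sigma)} .
$$

*Moreover, $\mathsf P^\sigma[(1-U)_+]$ and $|V(\sigma)-V^N(\sigma)|$ are both at most $4\sqrt{(1+J(\sigma))\kappa_N(\sigma)}$.*

*Proof.* Write $\mathsf P=\mathsf P^\sigma$, $\kappa=\kappa_N(\sigma)$ and $J=J(\sigma)$, and assume $J<\infty$. Put

$$
\theta=\sqrt{(1+J)/\kappa}\ge1,\qquad b=2\sqrt{(1+J)\kappa},\qquad B=\{\max_pU_p\le2\}.
$$

Let $T$ be the exponent in Proposition 5.3 for $F=f\,1_{\{\Lambda\le N\}}$. That proposition gives $\mathsf P^\rho[\exp(T_+1_B)]\le2$. By (2.1), $\mathsf P[T_+;B]\le1+J$. Furthermore

$$
(\pi_nf-U\pi_n^Nf)_+\le\Pi(\Lambda>N)+\frac{T_+}\theta+\frac\theta N\,\Pi(\Lambda1_{\{\Lambda\le N\}}).
$$

Since $\theta\ge1$, it follows that

$$
\mathsf P[(\pi_nf-U\pi_n^Nf)_+;B]\le(1+J)/\theta+\theta\kappa=b. \tag{6.7}
$$

The supermartingale property survives feedback, so $\mathsf P[U_\zeta]\le1$. We have $U_\zeta>2$ outside $B$, and $\zeta=n$ on $B$. Using (6.7) with $f=1$,

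$$
\mathsf P(B^c)\le\mathsf P[U_\zeta-1;B^c]\le\mathsf P[1-U;B]\le b .
$$

Hence $\mathsf P[(\pi_nf-U\pi_n^Nf)_+]\le2b$ for every $f$ with values in $[0,1]$.

The choice $f=1$ gives $\mathsf P[(U-1)_+]\le\mathsf P[(1-U)_+]\le2b$. Since $V^N(\sigma)\ge\mathsf P[U\pi_n^Nf]$, we get $V(\sigma)-V^N(\sigma)\le2b$, and $1-f$ gives the other direction. Finally,

$$
|\pi_n^Nf-\pi_nf|\le(\pi_nf-U\pi_n^Nf)_++\big(\pi_n(1-f)-U\pi_n^N(1-f)\big)_++(U-1)_+ ,
$$

and the right side has mean at most $6b$. □

For a policy we may take $\rho$ equal to that policy, so that $J=0$. In the models of Example 4.1, order $n$ particles then suffice for a given accuracy. Under feedback through finitely many actions, order $n^2$ suffice.

## 7. Lower bounds

### 7.1. Optimality of the rate

Consider a family of models that differ only in their transition kernels during an initial stage. A *method with budget $M$* knows the family and may use unlimited computation and randomization. Apart from the observations, it learns about the unknown kernels only by drawing at most $M$ transitions from them. It may choose the times and starting states adaptively, before or during the run.

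**Theorem 7.1.** *There is a universal constant $c>0$ with the following property. For all integers $n\ge2$ and $r,b,M\ge1$, there is a finite family of finite models with horizon $n$ and $|\mathbb A|=2^b$ such that:*

1. *in every model and under every controller, $\Lambda$ has mean at most $13r(n+1)$;*
2. *every method with budget $M$ has, in some model of the family, a value of at most*
$$
V^*-c\min\Big(1,\sqrt{n^3rb/M}\Big).
$$

*Proof.* Let $T$ be the largest odd integer not exceeding $n/2$, so that $T\ge n/5$. Put $m=Tb$ and

$$
\delta=\min\Big(\frac1{2\sqrt T},\ \frac18\sqrt{\frac{Trm}M}\Big).
$$

*The models.* They are indexed by arrays of signs $s_{p,i,k}$, with $p\le T$, $i\le m$ and $k\le r$. The signal carries a constant label $(\iota,\epsilon)$, uniform on $\{1,\dots,m\}\times\{\pm1\}$. At each time $p\le T$ it also draws a fresh symbol $(k,z)\in\{1,\dots,r\}\times\{\pm1\}$ with probability

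$$
(1+\delta\,\epsilon\,s_{p,\iota,k}\,z)/(2r).
$$

This symbol is observed exactly, as $Y_p=(k_p,z_p)$. The first $T$ actions have no effect, and the observations after time $T$ are constant.

The next $T$ actions are words of $b$ signs, which together spell a vector $\widehat\epsilon\in\{\pm1\}^m$. The signal records whether $\widehat\epsilon_\iota=\epsilon$, and this indicator is the reward. Any remaining steps are idle.

*The mean of $\Lambda$.* For $p>T$ we have $\ell_p=1$. Let $P_q$ and $P_q'$ be the laws of the symbol at time $q$ under two labels. Since $\delta\le1/2$,

$$
\sum_y\frac{P_q(y)}{P_q'(y)}\le\frac{10r}3,\qquad\sum_y\frac{P_q(y)^2}{P_q'(y)}\le1+\frac{4\delta^2}{1-\delta^2}\le1+\frac{16\delta^2}3 .
$$

For $1\le p\le T$, the numerator of $\ell_p(X_p)$ is $\prod_{p<q\le T}P_q(Y_q)$, computed with the true label. The denominator is a mixture over labels of $\prod_{p\le q\le T}P_q'(Y_q)$, with weights determined before time $p$. Apply the convexity of $t\mapsto1/t$ to this mixture, and use $T\delta^2\le1/4$. The mean of $\ell_p(X_p)$ is then at most $(10r/3)e^{4/3}\le13r$. In the same way, the mean of $\ell_0(X_0)$ is at most $e^{4/3}$.

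*The optimal value.* Consider the policy $\widehat\epsilon_i=\operatorname{sign}\sum_ps_{p,i,k_p}z_p$. The signs $\epsilon s_{p,\iota,k_p}z_p$ are independent with mean $\delta$. The sign of their sum has mean

$$
\int_0^\delta T\binom{T-1}{(T-1)/2}2^{1-T}(1-t^2)^{(T-1)/2}\,dt\ \ge\ \frac\delta2\sqrt{\frac T2}.
$$

Here we used $\binom{T-1}{(T-1)/2}2^{1-T}\ge(2T)^{-1/2}$ and $T\delta^2\le1/4$. Hence every model of the family satisfies

$$
V^*\ge\frac12+\frac{\delta\sqrt T}{4\sqrt2}. \tag{7.1}
$$

*The value of a method.* Choose $s$ uniformly at random. We may give the method all $T$ observations at the outset. Let $\mathcal D$ consist of these observations, the method's random seed and its simulated transitions.

Let $\mathsf R_{i,e}$ be the law of $\mathcal D$ when the true label is $(i,e)$. Let $\mathsf R_0$ be the law obtained when the observations are instead uniform and independent of $s$, while the simulations still use $s$.

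The likelihood of each simulated transition involves a single entry of $s$. So under $\mathsf R_0$ the entries of $s$ are conditionally independent given $\mathcal D$. Denote their conditional means by $\widehat s$. Then

$$
\frac{d\mathsf R_{i,e}}{d\mathsf R_0}=\prod_{p\le T}(1+\delta\,e\,\widehat s_{p,i,k_p}z_p).
$$

We have $\mathsf R_0[\widehat s_{p,i,k_p}z_p]=\mathsf R_0[s_{p,i,k_p}z_p]=0$. Since $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$,

$$
\mathrm{Ent}(\mathsf R_0\mid\mathsf R_{i,e})\le\delta^2\sum_p\mathsf R_0[\widehat s_{p,i,k_p}^{\,2}]. \tag{7.2}
$$

Follow the conditional means as the simulations are made. They start at zero. A simulation at time $p$ from a label with first coordinate $i$ returns a uniform index $k$, and changes only $\widehat s_{p,i,k}$. If the current value of this mean is $t$, Bayes' formula shows that the change is centred, with variance

$$
\delta^2(1-t^2)^2/(1-\delta^2t^2)\le\delta^2 .
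$$

The returned index equals $k_p$ with probability $1/r$. Therefore

$$
\sum_{p,i}\mathsf R_0[\widehat s_{p,i,k_p}^{\,2}]\le\delta^2M/r .
$$

By (7.2), the average of $\mathrm{Ent}(\mathsf R_0\mid\mathsf R_{i,e})$ over $(i,e)$ is at most $\delta^4M/(rm)$. The average of $\mathsf R_0(\widehat\epsilon_i=e)$ is $1/2$. By the inequalities of Pinsker and Jensen, the value of the method, averaged over $s$, is at most

$$
\frac12+\delta^2\sqrt{\frac M{2rm}}\le\frac12+\frac{\delta\sqrt T}{8\sqrt2}.
$$

By (7.1), the loss for some $s$ is at least $\delta\sqrt T/(8\sqrt2)$. Finally, $\delta\sqrt T=\min\big(\frac12,\frac18\sqrt{T^3rb/M}\big)$ and $T\ge n/5$. □

With $M=nN$, the lower bound is $c\min(1,n\sqrt{rb/N})$. This has the order of (6.6) with $\chi=13r$.

On this family, $\sigma^\beta$ with uniform $\rho$ and fixed $\beta$ is itself a method with budget $nN$. Indeed, its first $T$ actions are uniform, and the recursion (3.2) after time $T$ does not involve $s$. With $\beta$ chosen from $n,r,b,N$, inequality (6.4) shows that it attains the lower bound up to a universal constant.

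The same family shows that feedback costs the filter itself a factor of $n$.

**Corollary 7.1.** *Let $n\ge2$ and $N\le n^2$, and put $\varepsilon=\sqrt{13(n+1)/N}$. There is a model with two actions in which $\mathsf P^\tau[|\pi_n^Nf-\pi_nf|]\le12\varepsilon$ for every policy $\tau$, while some controller $\sigma$ has*

$$
\mathsf P^\sigma[\pi_n^Nf-\pi_nf]\ge c-4\varepsilon .
$$

*Proof.* Take $r=b=1$ and $M=nN$ in Theorem 7.1. The first claim is Theorem 6.3 with $\rho=\tau$.

Let $\sigma$ maximize $V^N$ by backward induction, with ties broken in a fixed order. It is a method with budget $nN$, so in some model $V(\sigma)\le V^*-c$. By Lemma 3.1, $V^N(\sigma)\ge V^*$.

The total variation distance between $\mathsf P^\sigma$ and $\mathsf Q^\sigma$ is $\mathsf P^\sigma[(1-U)_+]$. Here $U=U_T$, whose law does not depend on the controller. So Theorem 6.3, applied to the policy $\rho$, bounds this distance by $4\varepsilon$. Thus $\mathsf P^\sigma[\pi_n^Nf]\ge V^*-4\varepsilon$, while $\mathsf P^\sigma[\pi_nf]=V(\sigma)\le V^*-c$. □

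### 7.2. The need for the penalties

**Proposition 7.1.** *For every $n\ge3$ there is a model with two actions in which an optimal policy has $\Lambda=n+1$, and every maximizer $\sigma$ of the unpenalized value $V^N$ satisfies*

$$
V(\sigma)\le V^*-\tfrac14(1-N2^{3-n}).
$$

In this model $\widehat\sigma_N$, with uniform $\rho$, loses $O(n/\sqrt N)$ by (6.6). The unpenalized controller needs order $2^n$ particles to lose less than $1/8$.

*Proof.* The initial state is a uniform word of $n$ bits, which never changes. If $A_1=0$, nothing is observed and the reward is $3/4$. If $A_1=1$, then $Y_p$ is the $p$-th bit for $p<n$, and the reward is one if $A_n$ equals the last bit and zero otherwise. The second option has true value $1/2$. So $V^*=3/4$, and it is attained by a policy with $\ell_p\equiv1$.

In the particle model, condition on the founders and take $A_1=1$. By unbiasedness, the observed prefix of $n-1$ bits is distributed as the prefix of a uniformly chosen founder. If no other founder has this prefix, all particles of positive weight at time $n-1$ have the same last bit. The controller then obtains reward one.

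So the second option has particle value at least the fraction of founders whose prefix is unique. The complementary fraction has mean at most $N2^{1-n}$. By Markov's inequality, it is less than $1/4$ with probability at least $1-N2^{3-n}$. On that event a maximizer of $V^N$ almost surely takes $A_1=1$. The founders have the same law in the true system and are independent of the signal, so this choice loses $1/4$. □

**Remark 7.1.** Neither term in Theorem 6.1 can be dropped.

For the inbreeding term, take any model and any policy. Attach to $X_0$ an independent fair sign that influences nothing, and add a last step in which the controller must guess it. The true value is $1/2$. The signs $\epsilon_i$ of the founders are independent of the family weights. So the best guess has particle value

$$
\tfrac12+\tfrac12\,\mathsf Q\Big[\Big|\sum_i\epsilon_iW_n^i(1)\Big|\Big]\ \ge\ \tfrac12+\tfrac12\,\mathsf Q\big[\sqrt{G/3}\,\big],
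$$

by Khintchine's inequality. In every model, then, a single additional bit of feedback turns inbreeding into error.

For the entropy term, let $n=1$, let the signal be a constant uniform point of $[0,1]$, and let nothing be observed. An action is a list of $N$ points, and it is rewarded if it contains the signal. The controller that lists the particles has $V^N=1$ and $V=0$, although $\Gamma^N\le2/N$.

## References

[1] C. Andrieu, A. Doucet and R. Holenstein (2010) Particle Markov chain Monte Carlo methods. *J. R. Stat. Soc. B* **72**, 269–342.

[2] E. Bayraktar, I. Ekren, X. He and X. Zhang (2026) Quantitative particle approximation for controlled nonlinear filtering. arXiv:2608.00686.

[3] O. Catoni (2007) *PAC-Bayesian Supervised Classification.* IMS Lecture Notes–Monograph Series 56.

[4] F. Cérou, P. Del Moral and A. Guyader (2011) A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.* **47**, 629–649.

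[5] H.P. Chan and T.L. Lai (2013) A general theory of particle filters in hidden Markov models and some applications. *Ann. Statist.* **41**, 2877–2904.

[6] S. Chatterjee and P. Diaconis (2018) The sample size required in importance sampling. *Ann. Appl. Probab.* **28**, 1099–1135.

[7] P. Del Moral (1996) Nonlinear filtering: interacting particle resolution. *Markov Process. Related Fields* **2**, 555–580.

[8] P. Del Moral, F. Patras and S. Rubenthaler (2009) Tree based functional expansions for Feynman–Kac particle models. *Ann. Appl. Probab.* **19**, 778–825.

[9] S.S. Du, W. Hu, Z. Li, R. Shen, Z. Song and J. Wu (2020) When is particle filtering efficient for planning in partially observed linear dynamical systems? arXiv:2006.05975.

[10] N.J. Gordon, D.J. Salmond and A.F.M. Smith (1993) Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proc. F* **140**, 107–113.

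[11] Y. Jin, Z. Yang and Z. Wang (2021) Is pessimism provably efficient for offline RL? *Proc. 38th International Conference on Machine Learning.*

[12] A. Lee and N. Whiteley (2018) Variance estimation in the particle filter. *Biometrika* **105**, 609–625. arXiv:1509.00394.

[13] M.H. Lim, T.J. Becker, M.J. Kochenderfer, C.J. Tomlin and Z.N. Sunberg (2023) Optimality guarantees for particle belief approximation of POMDPs. *J. Artificial Intelligence Res.* **77**. arXiv:2210.05015.

[14] D. Russo and J. Zou (2016) Controlling bias in adaptive data analysis using information theory. *Proc. 19th International Conference on Artificial Intelligence and Statistics.*

[15] A. Swaminathan and T. Joachims (2015) Counterfactual risk minimization: learning from logged bandit feedback. *Proc. 32nd International Conference on Machine Learning.*

[16] K. Tan and Z. Xu (2026) From POMDP theory to deep RL with particle filters. arXiv:2610.27575.

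[17] S. Thrun (2000) Monte Carlo POMDPs. *Advances in Neural Information Processing Systems* **12**.

[18] E. Todorov (2007) Linearly-solvable Markov decision problems. *Advances in Neural Information Processing Systems* **19**.

[19] N. Ye, A. Somani, D. Hsu and W.S. Lee (2017) DESPOT: online POMDP planning with regularization. *J. Artificial Intelligence Res.* **58**, 231–266.
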